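# The Price of Hidden Confounding: Sharp Thresholds and Minimax Rates via Random Treatment Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator for amortized causal inference typically fixes a table of potential outcomes and then draws a random treatment mechanism. We study what can be learned when that mechanism also reads hidden columns. Suppose there are $d$ observed covariates and $q$ hidden confounders, and the treatment logit contains a Matérn field of smoothness $\nu$. The outcome mechanism is worst-case: $\beta$-Hölder in the covariates, with $\beta=0$ allowed, and arbitrary in the confounders. If $2\nu+q<2\beta+d$, an explicit formula recovers the conditional expected potential outcomes almost surely, and the average effect is uniformly estimable. If the inequality is strictly reversed, both conclusions fail. When the confounders do not modify the effect, we also determine the minimax exponent for heterogeneous effects. In this exponent, $n$ confounded observations are worth $n^\kappa$ randomized ones, where
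$$\kappa=\frac{2\beta+d-(2\nu+q)}{d+\max(2\beta,\,2\nu+q)}.$$

## 1 Introduction

Causal foundation models estimate treatment effects by approximating a posterior under a simulator. CausalPFN [1] builds each training task from a base table of covariates and potential outcomes, and assigns treatment with a freshly drawn random function. Its authors prove that the posterior mean is consistent for almost every task exactly when the prior is identifiable. They secure identifiability by letting the random function read observed columns only. They leave open finite-sample theory, as well as scalable identifiable priors beyond ignorability. Models that admit hidden confounders instead expect some uncertainty to survive unlimited data [2, 3].

We keep the base table arbitrary and let the random function read hidden columns as well. The statistician sees neither the hidden columns nor the function, and every covariate may affect the outcome directly.

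Identification is then possible for the following reason. The fine oscillations of the propensity score come from the treatment mechanism, and an outcome mechanism fixed in advance cannot align with them. Each oscillation is a weak and invalid instrument, but their direct effects cancel on average. The number of oscillations at a given scale grows with $d$, while averaging over hidden columns weakens them.

Our contributions are: ***(i)*** a sharp threshold for identification and uniform consistency, with one random mechanism and worst-case outcomes; ***(ii)*** an identification formula that allows arbitrary effect modification by the confounders and involves no hyperparameters; ***(iii)*** the minimax exponent for conditional effects without such modification, attained by an explicit estimator; and ***(iv)*** guarantees for the exact posterior under every prior on the outcome mechanism.

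## 2 Background

**Causal Effects.** We observe $n$ independent copies of $(X,T,Y)$, whose law is $P_{\rm obs}$. Here $T\in\{0,1\}$, $Y=Y_T$, and $Y_0,Y_1\in[0,1]$. The conditional expected potential outcomes (CEPOs) are $\mu_t(x)=\mathbb E[Y_t\mid X=x]$. The conditional average treatment effect (CATE) is $\tau=\mu_1-\mu_0$, and the average treatment effect (ATE) is $\lambda=\mathbb E\tau(X)$. Two observable functions will be central:
$$e(x)=\mathbb E[T\mid X=x],\qquad g(x)=\mathbb E[Y\mid X=x].$$
Without assumptions, $P_{\rm obs}$ confines $\tau(x)$ only to an interval of length one [4].

**Identifiable Priors.** Following [1], a prior over data-generating processes is *CEPO-identifiable* if one functional of $P_{\rm obs}$ returns $\mu_t(x)$ for almost every draw and almost every $x$.

**Matérn Fields.** A Matérn field of smoothness $\nu>0$ is a centered stationary Gaussian field with covariance
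$$k(z)=c_1\int_0^\infty \exp\!\Big(-\frac{|z|^2}{4s}-c_2s\Big)s^{\nu-1}\,ds,\qquad c_1,c_2>0. \tag{1}$$
The amplitude $c_1$ may be arbitrarily small.

## 3 The Mathematical Framework of Random Treatment Mechanisms

Let $d,q\ge1$, $\mathcal X=(0,1)^d$ and $\Lambda(u)=(1+|u|)^{-q-1}$. Let $\sigma$ be the logistic sigmoid.

**Definition 1 (Random treatment mechanism).** Fix smooth functions $\rho,f$ on $\mathbb R^{d+q}$. Each $\rho(x,\cdot)$ is a probability density. Every derivative of $\rho$, including $\rho$ itself, is bounded by a constant times $\Lambda(u)$. Every derivative of $f$ of positive order is bounded. Fix also an *outcome mechanism*, meaning a law of $(Y_0,Y_1)$ given $(X,U)$, with conditional means $m_0,m_1$.

Then draw one Matérn field $G$ on $\mathbb R^{d+q}$. Given $G$, generate independent units by
$$X\sim{\rm Unif}(\mathcal X),\qquad U\mid X\sim\rho(X,\cdot),\qquad P(T=1\mid X,U,Y_0,Y_1)=\sigma\big((f+G)(X,U)\big).$$
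Neither $G$ nor $U$ is observed.

Write
$$\alpha=\nu+q/2.$$
This turns out to be the smoothness of $e$.

For $\beta\ge0$, let $\mathcal M(\beta)$ contain the outcome mechanisms with $\sup_{t,u}\|m_t(\cdot,u)\|_{C^\beta}\le1$. For $\beta=0$ this requires only measurability. For $\gamma\ge\beta$ with $\gamma>0$, let $\mathcal M(\beta,\gamma)$ be the subclass in which $m_1(x,u)-m_0(x,u)=\tau(x)$ and $\|\tau\|_{C^\gamma}\le1$. With $Q=[1/4,3/4]^d$, set
$$R_n^{\rm ATE}=\inf_{\hat\lambda}\sup_{\mathcal M(\beta)}\mathbb E|\hat\lambda-\lambda|,\qquad R_n^{\rm CATE}=\inf_{\hat\tau}\sup_{\mathcal M(\beta,\gamma)}\mathbb E\int_Q|\hat\tau-\tau|.$$
The expectations are over $G$ and the data. The adversary therefore knows everything except the realization of $G$.

**Identification.** Let $\mathbf i$ be the first coordinate vector. The $r$th difference is
$$\Delta F(x)=\Delta_h^rF(x)=\sum_{i=0}^r a_iF(x+ih\mathbf i),\qquad a_i=(-1)^{r-i}\binom ri .$$
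Fix a countable family $\mathcal C\subset C_c^\infty(\mathcal X)$ that is dense in $L^1$, and a nonzero $\chi_0\ge0$ in it.

**Definition 2 (Covariation operator).** For bounded $F$, let $\mathcal DF$ be the bounded function, if one exists, satisfying
$$\int\chi\,\mathcal DF=\lim_{h=2^{-j}\to0}\frac{\int\chi\,\Delta e\,\Delta F}{\int\chi_0(\Delta e)^2}\qquad\text{for all }\chi\in\mathcal C.$$

Each iterate $\mathcal D^kg$ is a functional of $P_{\rm obs}$.

**Theorem 1 (Sharp threshold).** *If $\alpha<\beta+d/2$, then (i) and (ii) hold.*

*(i) Fix any mechanism in $\mathcal M(\beta)$. Almost surely, for all sufficiently large $r$, the iterates $\mathcal D^kg$ exist and do not depend on $r$. For almost every $x$, the series*
$$K_x(t)=\sum_{k\ge0}\frac{t^k}{k!}\,\mathcal D^kg(x)$$
*converges near zero and continues analytically along $\mathbb R$, and*
$$\mu_1(x)=\lim_{t\to+\infty}K_x(t),\qquad \mu_0(x)=\lim_{t\to-\infty}K_x(t).\tag{2}$$

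*(ii) $R_n^{\rm ATE}\to0$.*

*If $\alpha>\beta+d/2$, then (iii) holds.*

*(iii) $\inf_nR_n^{\rm ATE}>0$, and some prior on $\mathcal M(\beta)$, independent of $G$, is not CEPO-identifiable.*

*(Proof sketch)* Covariation with $e$ differentiates $g$ along the intervention that raises the logit $w$ of each unit at speed $\rho\,\sigma'(w)$. Roughness of the outcomes contributes an error of order $h^{\beta+d/2-\alpha}$. Iterating gives every derivative along the intervention. Since its speed is positive, the intervention eventually treats everyone, and run backwards it treats no one. Beyond the threshold, a change in the effect can be absorbed into a random outcome mechanism. Appendices B and D give the proofs.

**Estimation.** The next result quantifies the cost of hidden confounding.

**Theorem 2 (Minimax exponent).** *If $\alpha<\beta+d/2$, then*
$$R_n^{\rm CATE}=\big(n^\kappa\big)^{-\frac{\gamma}{2\gamma+d}+o(1)},\qquad \kappa=\frac{2\beta+d-2\alpha}{2\max(\alpha,\beta)+d}.$$
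*The lower bound holds for every $\rho,f,c_1,c_2$, even when these are known. The estimator attaining the upper bound uses none of them.*

*(Proof sketch)* At scale $h$ there are $h^{-d}$ instruments, each with strength $h^\alpha$ and direct effect $h^\beta$. Together they carry information $h^{2\alpha-2\beta-d}$ about the effect. Finer scales help until sampling noise dominates either the direct effects or the instruments themselves. This happens at $h=n^{-1/(2\max(\alpha,\beta)+d)}$. When $\beta<\alpha$, the lower bound must also show that oscillations too fine to estimate are useless. We do so with the Gaussian log-Sobolev inequality. Appendices C and D give the proofs.

*(Remark 1)* In a randomized trial the CATE rate is $n^{-\gamma/(2\gamma+d)}$, so $n^\kappa$ is an effective sample size. It does not depend on $\gamma$. For $d=10$, $q=1$, $\nu=1/2$ and a merely measurable baseline $m_0$, we get $\kappa=2/3$. With the other parameters fixed, $\kappa\to1$ as $d\to\infty$.

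**Corollary 3 (Posterior guarantees).** *Draw the fixed ingredients of Definition 1 from any prior under which the outcome mechanism lies in $\mathcal M(\beta)$ for some $\beta>\alpha-d/2$. Then draw $G$. The resulting prior is CEPO-identifiable.*

*If only the outcome mechanism and $G$ are random, and the former lies in $\mathcal M(\beta,\gamma)$, then a posterior draw $\tau'$ satisfies $\mathbb E\int_Q|\tau'-\tau|\le2R_n^{\rm CATE}$.*

*Proof.* Formula (2) involves none of the ingredients, which gives the first claim. For the second, $\tau'$ and $\tau$ have the same joint law with the data. Apply the triangle inequality through any estimator. ∎

*(Remark 2)* Proposition 1 of [1] now gives posterior consistency for these confounded priors, under its regularity conditions. This is also a caution. A simulator can include hidden confounders and still yield a posterior that settles on a single effect. That certainty rests on the simulator's independence assumption, which real data need not satisfy.

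## 4 Implementing the Estimator

Fix a small $\varepsilon>0$ and a large $r$. Define
$$h_0=n^{-\frac1{2\alpha+d}},\quad h_1=n^{-\frac1{2\max(\alpha,\beta)+d}},\quad h=n^\varepsilon h_1,\quad N=n^\kappa,\quad b=N^{-\frac1{2\gamma+d}}.\tag{3}$$
Thus $N=h_1^{2\alpha-2\beta-d}$, and $h/b\le n^{-\varepsilon}$ if $\varepsilon$ is small enough.

To estimate $\tau(x_0)$ for $x_0\in Q$, let $\mathbf p(x)$ list the monomials of degree less than $\gamma$ in $(x-x_0)/b$. Let $\chi_b(x)=b^{-d}\chi((x-x_0)/b)$, where $\chi$ is a smooth density supported in the unit ball. Let $\mathsf K_{h_0}$ be a smooth, compactly supported kernel of order $r$ and bandwidth $h_0$.

***(i)*** On the first half of the sample, let $\hat e(x)$ be the average of $T_i\mathsf K_{h_0}(x-X_i)$.

***(ii)*** Form the instruments $Z=\Delta^*(\chi_b\,\mathbf p\,\Delta\hat e)$, where $\Delta^*$ is the adjoint of $\Delta$.

***(iii)*** On the second half, solve $\sum_iZ(X_i)\{Y_i-T_i\mathbf p(X_i)^\top\xi\}=0$ for $\xi$.

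***(iv)*** Return the intercept, clipped to $[-1,1]$. Return zero if the system is singular.

## 5 Related Work

**Spatial Confounding.** The closest result is due to Datta and Stein [5]. They consider a linear regression between random fields with a constant slope. They show that local differencing estimates the slope consistently when the exposure is less than $d/2$ orders smoother than the confounder, and that this gap is sharp. The form of our threshold and the use of differencing are anticipated by their work, which also allows some dependence between the two fields.

Here the confounder is a unit-level variable inside a nonlinear mechanism, and it may modify the effect arbitrarily. A single covariation then gives only a weighted effect, so Theorem 1 needs the iteration and continuation in (2). Our outcomes are worst-case, and Theorem 2 gives optimal rates in addition to consistency.

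**Independent Mechanisms and Instruments.** Cancellation among many invalid instruments is used in [6, 7]. Independence of mechanisms is used to detect confounding in [8]. Formula (2) is related to local instrumental variables [9], and the restriction defining $\mathcal M(\beta,\gamma)$ is familiar from [10]. Higher-order quadratic variations are treated in [11]. Reading additional functions of a hidden state from quadratic variation is an idea from nonlinear filtering [12]. Minimax CATE rates under ignorability are studied in [13].

**Amortized Causal Inference.** Do-PFN [2] shows convergence to the prior conditioned on the observational law. Bellot and Dhir [3] treat finitely valued observables and design a prior whose limiting posterior has the identified set as its support. Theorem 1 shows that with continuous covariates this limit can be a point mass, whatever prior is placed on the outcomes.

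## 6 Conclusions, Limitations, and Future Work

One randomly drawn mechanism can replace ignorability, at a polynomial cost when the confounders do not modify the effect. Several limitations remain. ***(i)*** The boundary $\alpha=\beta+d/2$ is open. ***(ii)*** With effect modification by $U$, we prove identification and uniform consistency but no rate. ***(iii)*** Theorem 2 leaves $n^{o(1)}$ factors undetermined, its constants depend on dimension, and its estimator uses $\alpha,\beta,\gamma$. ***(iv)*** The confounder density must be smooth. ***(v)*** The results concern Matérn fields and exact posteriors. They do not cover the finite networks in existing simulators, or trained transformers.

## A Notation and Preliminaries

**Conventions.** We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, with $2\le p<\infty$. Norms of functions are written $\|\cdot\|_{L^p}$. Constants may depend on the fixed ingredients and on $p,r,\eta$. They never depend on $n$, the scales, the location, or the outcome mechanism. The symbol $\lesssim$ hides a factor $Cn^{C'\eta}$, where $\eta>0$ is arbitrarily small and $C'$ depends only on $\alpha,\beta,\gamma,d$.

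**Standard Tools.** We use four facts.

**(T1)** *Maurey–Pisier inequality* [14]. Let $H,H'$ be independent copies of a centered Gaussian field, $F$ a differentiable functional, and $\Psi$ convex. Then $\mathbb E\Psi(F(H)-\mathbb EF(H))\le\mathbb E\Psi(\frac\pi2DF(H)[H'])$.

**(T2)** *Gaussian interpolation.* If $(\xi,\xi')$ is Gaussian with covariance $c$, then ${\rm Cov}(\varphi(\xi),\psi(\xi'))=c\int_0^1\mathbb E[\varphi'(\xi_t)\psi'(\xi_t')]\,dt$. Here $(\xi_t,\xi_t')$ is Gaussian with the same marginals and covariance $tc$, and $\varphi,\psi$ have bounded derivatives.

**(T3)** *Change of measure*, as used in [16]. If a Hilbert-space-valued $\xi$ satisfies $\mathbb E_P\exp\langle\zeta,\xi\rangle\le\exp(s^2\|\zeta\|^2/2)$ for all $\zeta$, then $\|\mathbb E_{P'}\xi\|^2\le2s^2{\rm KL}(P'\|P)$. This follows from the Donsker–Varadhan formula.

**(T4)** If $w$ is a bounded random vector independent of $\xi\sim N(0,\Sigma)$, then ${\rm KL}(w+\xi\,\|\,\xi)\le\frac12\mathbb E[\hat w^\top\Sigma^{-1}\hat w]$, where $\hat w=\mathbb E[w\mid w+\xi]$. This is the Gaussian log-Sobolev inequality [15], because the log likelihood ratio has gradient $\Sigma^{-1}\hat w$.

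**Scale Decomposition.** For $0<\ell\le1$, split (1) at $s=\ell^2$. This writes $G=L+H$ with independent Gaussian parts, where $H$ corresponds to $s<\ell^2$. Put $\theta=\min(\nu,1)/2$. Directly from (1), using $1-\exp(-t)\le t^\theta$ for the last bound,
$$\|H(z)\|_p\le C\ell^\nu,\qquad\|\partial^jL(z)\|_p\le C\ell^{-|j|},\qquad\|L(z)-L(z')\|_p\le C|z-z'|^\theta.\tag{4}$$
The covariance $k_H$ of $H$ is nonnegative, and
$$\tilde k(y):=\int k_H(y,u)\,du=c_1(4\pi)^{q/2}\int_0^{\ell^2}\exp\!\Big(-\frac{|y|^2}{4s}-c_2s\Big)s^{\alpha-1}ds\le C\ell^{2\alpha}\exp\!\Big(-\frac{|y|^2}{4\ell^2}\Big).\tag{5}$$
In particular $\int k_H\le C\ell^{2\alpha+d}$. A bar denotes conditional expectation given $L$.

Call $\varphi(x,u,w)$ *admissible* if it is smooth and each derivative, including $\varphi$ itself, is bounded by a constant times $\Lambda(u)$. For deterministic measurable $m$ with $|m|\le1$, write
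$$[\varphi,m](x)=\int\varphi(x,u,G(x,u))\,m(x,u)\,du.$$

**Lemma 4.** *Let $v$ be a smooth function of finitely many $[\varphi_i,m_i]$, with each $\varphi_i$ admissible.*

*(a) For a finite signed measure $\zeta$, and conditionally on $L$, the variable $\int(v-\bar v)\,d\zeta$ is sub-Gaussian with variance proxy*
$$C\iint\tilde k(x-x')\,d|\zeta|(x)\,d|\zeta|(x').$$
*This is at most $C\ell^{2\alpha}$ for a unit point mass, and at most $C\ell^{2\alpha+d}\|\zeta\|_{L^2}^2$ for a density.*

*(b) If the $m_i$ do not depend on $x$, then $\|\partial^j\bar v(x)\|_p\le C\ell^{-|j|}$.*

*Proof.* The derivative of $\int v\,d\zeta$ in direction $H'$ is $\iint a(x,u)H'(x,u)\,du\,d\zeta(x)$, with $|a|\le C\Lambda(u)$. Given $L$ and $H$, it is Gaussian with at most the stated variance. So (T1) proves (a).

For (b), stationarity lets us replace $H(x,\cdot)$ by $H(0,\cdot)$ inside the expectation defining $\bar v(x)$. Differentiate in $x$ and apply (4) and Hölder's inequality. ∎

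Now take $\ell=h^{1-\eta}$ with $0<\eta<1/2$, and $r\ge(4\alpha+2)/\eta$. For $v$ as in (b) and $r/2\le j\le r$, Lemma 4 gives
$$\|\Delta_h^j\bar v(x)\|_p\le Ch^{\eta j},\qquad\|\Delta_h^jv(x)\|_p\le C\ell^\alpha.\tag{6}$$

**Lemma 5 (Covariation).** *Let $A=[\varphi,1]$ and $B=[\psi,m]$ with $\varphi,\psi$ admissible, and let $\chi\in C_c^\infty$. Suppose $|m|\le1$ and $|\Delta_h^jm|\le\omega$ for $r/2\le j\le r$, at the points entering $\Delta B$ on the support of $\chi$. Then $\|\Delta B(x)\|_p\le C(\ell^\alpha+\omega)$ on that support. Moreover, $I_y=\int\chi(x)\Delta A(x+y)\Delta B(x)\,dx$ satisfies, uniformly in $y$,*
$$\|I_y-\bar I_y\|_p\le C\ell^{\alpha+d/2}(\ell^\alpha+\omega)\|\chi\|_{L^2},\qquad\|\bar I_y\|_p\le C\ell^{2\alpha}\|\chi\|_{L^1}.\tag{7}$$
*For a constant $c_r>0$ depending only on $r,\nu,q,c_1$,*
$$\Big\|\bar I_0-c_rh^{2\alpha}\int\chi\,[\partial_w\varphi\,\partial_w\psi,m]\Big\|_p\le C\ell^{2\alpha}\big(\ell^\theta\|\chi\|_{L^1}+h\|\nabla\chi\|_{L^1}\big).\tag{8}$$

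*Proof.* **Increments.** We have $\bar B=\int\bar\psi\,m\,du$, and $\|\Delta_h^j\bar\psi\|_p\le C\Lambda(u)h^{\eta j}$ as in Lemma 4(b). In the discrete Leibniz formula for $\Delta(\bar\psi m)$, every term places at least $r/2$ differences on one factor. Hence $\|\Delta\bar B\|_p\le C(h^\alpha+\omega)$. Lemma 4(a) bounds $B-\bar B$.

**Fluctuation.** The derivative of $I_y$ in direction $H'$ is $\iint aH'\,dx\,du$, where
$$\|a\|_{L^2}\le C\big(\|\chi\,\Delta A(\cdot+y)\|_{L^2}+\|\chi\,\Delta B\|_{L^2}\big).$$
Its conditional variance is at most $\|a\|_{L^2}^2\int k_H$. Thus (T1), Minkowski's inequality and the increment bounds give the first part of (7).

**Conditional mean.** Split $\bar I_y$ into a product of conditional means and a conditional covariance. By (6), the product contributes $O(h^{\eta r}\|\chi\|_{L^1})$. By Lemma 4(a), the covariance contributes $O(\ell^{2\alpha}\|\chi\|_{L^1})$. This completes (7).

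For $z=(x,u)$ and $z'=(x',u')$, (T2) and (4) give
$${\rm Cov}\big(\varphi(z',G(z')),\psi(z,G(z))\mid L\big)=k_H(z'-z)\big\{(\partial_w\varphi\,\partial_w\psi)(z,G(z))+R\big\},$$
with $\|R\|_p\le C\Lambda(u)(\ell^\nu+|z-z'|^\theta)$. Multiply by $m(z)$ and integrate over $u'$ and $u$. Up to an $L^p$ error $O(\ell^{2\alpha+\theta})$,
$${\rm Cov}(\Delta A(x),\Delta B(x)\mid L)=\sum_{i,j}a_ia_j\,\tilde k((i-j)h\mathbf i)\,[\partial_w\varphi\,\partial_w\psi,m](x+jh\mathbf i).$$
After integration against $\chi$, removing the shift $jh\mathbf i$ costs $O(\ell^{2\alpha}h\|\nabla\chi\|_{L^1})$.

**The constant.** For standard normal $\xi$, put
$$\Xi(s)=\sum_{i,j}a_ia_j\exp\!\Big(-\frac{(i-j)^2}{4s}\Big)=\mathbb E\big|2\sin(\xi/\sqrt{8s})\big|^{2r}.$$
Then $0<\Xi(s)\le C\min(1,s^{-r})$. Rescaling (5) gives
$$\sum_{i,j}a_ia_j\tilde k((i-j)h\mathbf i)=h^{2\alpha}\big\{c_r+O(\ell^2+h^{2\eta(r-\alpha)})\big\},$$
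where $c_r=c_1(4\pi)^{q/2}\int_0^\infty\Xi(s)s^{\alpha-1}ds$. This proves (8). ∎

## B Identification and Uniform Consistency

### B.1 Proof of Theorem 1(i)

Define $\sigma_0=\sigma$ and $\sigma_{k+1}=\sigma'\sigma_k'$. The functions $\psi_k=\rho^{k+1}\sigma_k(f+w)$ are admissible, and $\partial_w\psi_0\,\partial_w\psi_k=\psi_{k+1}$. We have
$$e=[\psi_0,1],\qquad g=[\rho,m_0]+[\psi_0,m_1-m_0].$$
Set $g_0=g$ and $g_k=[\psi_k,m_1-m_0]$ for $k\ge1$. Set $\Gamma=[\psi_1,1]$, which is positive.

Apply Lemma 5 with $r>2\beta$ and $\omega=Ch^\beta$, noting that $\partial_w\rho=0$. Since $\alpha<\beta+d/2$, a small enough $\eta$ gives $c>0$ such that
$$\Big\|\frac1{c_rh^{2\alpha}}\int\chi\,\Delta e\,\Delta g_k-\int\chi\,g_{k+1}\Big\|_2\le C_{\chi,k}\,h^c\tag{9}$$
uniformly over $\mathcal M(\beta)$. The same bound holds with $(e,\Gamma)$ in place of $(g_k,g_{k+1})$.

By Borel–Cantelli, convergence holds almost surely along dyadic $h$, simultaneously for all $k$, all $\chi\in\mathcal C$ and all large $r$. Therefore
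$$\mathcal D^kg=\Big(\int\chi_0\Gamma\Big)^{-k}g_k\quad\text{almost everywhere.}\tag{10}$$

Let $\Phi_t$ be the flow of $\dot w=\sigma'(w)$. Both $\sigma$ and $\sigma'$ are bounded and holomorphic on $|{\rm Im}\,w|<2$. By Picard's theorem, the solution from any real starting point extends to a complex disc of fixed radius and stays within $|{\rm Im}\,w|\le1$. Restarting along the real trajectory extends it to a fixed strip. Since $\rho$ is bounded,
$$\tilde K_x(t)=\int\Big\{m_0+(m_1-m_0)\,\sigma\big(\Phi_{t\rho}(f+G)\big)\Big\}\rho\,du$$
is bounded and holomorphic on a strip around $\mathbb R$. The strip and the bound do not depend on $x$, $G$ or the outcomes.

The chain rule gives $\tilde K_x^{(k)}(0)=g_k(x)$. By (10), $K_x$ is $\tilde K_x$ with time rescaled by a positive constant. Since $\sigma'>0$, we have $\Phi_t(w)\to\pm\infty$ as $t\to\pm\infty$. Dominated convergence proves (2). ∎

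### B.2 Proof of Theorem 1(ii)

Call a bounded quantity *estimable* if some sequence of estimators has mean absolute error tending to zero uniformly over $\mathcal M(\beta)$. Estimability is preserved by sums, products and uniform limits in mean.

We claim that $\int\chi g_k$ is estimable for every $\chi\in L^1(\mathcal X)$. Each $g_k$ is uniformly bounded, so it suffices to treat $\chi\in\mathcal C$. For $k=0$, use the sample mean of $\chi(X)Y$.

Suppose the claim holds for $k$. By (9), it suffices to estimate $\int\chi\,\Delta e\,\Delta g_k$ for each fixed small $h$. Replace $e$ by its averages on a fine grid. The resulting error tends to zero uniformly, because the law of $e$ does not depend on the outcomes. What remains is a finite sum of products, each consisting of a cell average of $e$ and an integral of $g_k$ against a deterministic function. Both factors are estimable, so the claim holds for $k+1$.

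Map the strip conformally onto the unit disc, fixing zero, and truncate the Taylor series there. For fixed real $t$, this approximates $\tilde K_x(t)$ uniformly by deterministic finite linear combinations of the $g_k(x)$. Hence $\int\tilde K_x(t)\,dx$ is estimable. Finally,
$$\mathbb E\int|\tilde K_x(t)-\mu_1(x)|\,dx\le\mathbb E\iint\big\{1-\sigma(\Phi_{t\rho}(f+G))\big\}\rho\,du\,dx\longrightarrow0$$
as $t\to\infty$, and the right side does not involve the outcomes. The same argument treats $\mu_0$ as $t\to-\infty$. ∎

## C Upper Bound in Theorem 2

Use (3), with $\eta$ small relative to $\varepsilon$. Take $r>2\gamma$ large enough for Lemma 5 and for $h^{\eta r}\le n^{-2}$. All bounds below are uniform in $x_0\in Q$.

**First stage.** Apply Lemma 4 at scale $h_0^{1-\eta}$. The vanishing moments of the kernel give $\|\mathsf K_{h_0}*e(x)-e(x)\|_p\lesssim h_0^\alpha$. Rosenthal's inequality bounds the sampling error by $C(nh_0^d)^{-1/2}=Ch_0^\alpha$. Together with (6),
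$$\|\hat e(x)-e(x)\|_p\lesssim n^{-\varepsilon\alpha}h^\alpha,\qquad\|Z(x)\|_p\lesssim b^{-d}h^\alpha.$$
The support of $Z$ has volume $O(b^d)$. By Rosenthal's inequality again, any second-half average of $Z(X)$ times a bounded variable has sampling error
$$\lesssim h^\alpha(nb^d)^{-1/2}\quad\text{in }L^p.\tag{11}$$
We repeatedly use $n^{-1/2}\le h^{\max(\alpha,\beta)+d/2}$ and $h\le b$.

**Denominator.** Let $\hat D$ be the second-half average of $Z(X)T\mathbf p(X)^\top$. Its conditional mean is $\int\chi_b\mathbf p\,\Delta\hat e\,\Delta(e\mathbf p^\top)$. Relative to $h^{2\alpha}$, the following steps have the stated $L^p$ errors, in the sense of $\lesssim$:

- Passing to the conditional mean costs $(h/b)^{d/2}$, by (11).
- Replacing $\Delta(e\mathbf p)$ by $\mathbf p\,\Delta e$ costs $h/b$, by the Leibniz formula and (6).
- Replacing $\hat e$ by $e$ costs $n^{-\varepsilon\alpha}$.
- Applying Lemma 5 with $\omega=0$ costs $(h/b)^{d/2}+h^\theta+h/b$.

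Thus, for some $c>0$ independent of small $\eta$, and in every $L^p$,
$$h^{-2\alpha}\hat D=c_r\int\chi_b\,\mathbf p\mathbf p^\top\,\Gamma+O(n^{-c}).$$

The envelope on $\rho$ gives a fixed ball $U_0$ with $\int_{U_0}\rho^2\,du$ bounded below. Since $\sigma'(w)\ge\exp(-|w|)/4$,
$$\inf_{\mathcal X}\Gamma\ge c\exp\Big(-2\sup_{\mathcal X\times U_0}|G|\Big).$$
The supremum has Gaussian tails. So with probability $1-O(1/n)$, the smallest singular value of $\hat D$ is at least $n^{-\eta}h^{2\alpha}$.

**Numerator.** Let $\mathbf p^\top\xi^*$ be the Taylor polynomial of $\tau$ at $x_0$, and put $R=\tau-\mathbf p^\top\xi^*$. Within distance $2b$ of $x_0$, we have $|R|\le Cb^\gamma$, and $|\Delta_h^jR|\le Ch^\gamma$ for $j\ge r/2$. Also, $\mu_0=\int m_0\rho\,du$ is deterministic and $|\Delta\mu_0|\le Ch^\beta$.

Let $\mathcal N$ be the second-half average of $Z(X)\{Y-T\mathbf p(X)^\top\xi^*\}$. Since $g=\mu_0+\tau e$, its conditional mean is
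$$\int\chi_b\,\mathbf p\,\Delta\hat e\,\Delta(\mu_0+Re).$$
Its $L^2$ norm is bounded by (11) plus three terms.

- The part involving $\hat e-\mathsf K_{h_0}*e$ is a centered sample mean given $G$. The increment bound in Lemma 5 makes it $\lesssim(nb^d)^{-1/2}(h^\beta+b^\gamma h^\alpha)$.
- The pairing of $\mathsf K_{h_0}*e$ with $\mu_0$ is a deterministic linear functional of $e$. By Lemma 4(a) and (6), it is $\lesssim h^{\alpha+\beta+d/2}b^{-d/2}+n^{-2}$.
- The pairing of $\mathsf K_{h_0}*e$ with $Re$ is an integral over shifts $y$ of terms $I_y$. Apply (7) with $m=R/(Cb^\gamma)$. It is $\lesssim b^\gamma h^{2\alpha}+h^{\alpha+d/2}(b^\gamma h^\alpha+h^\gamma)b^{-d/2}$.

Since $\gamma\ge\beta$ and $(Nb^d)^{-1/2}=b^\gamma$,
$$\|\mathcal N\|_2\lesssim h^{2\alpha}\big(b^\gamma+h^{\beta+d/2-\alpha}b^{-d/2}\big)\le 2h^{2\alpha}n^{\varepsilon(\beta+d/2)}b^\gamma.$$
Now $\hat\xi-\xi^*=\hat D^{-1}\mathcal N$, and clipping controls the exceptional event. Hence $\mathbb E|\hat\tau(x_0)-\tau(x_0)|\lesssim n^{\varepsilon(\beta+d/2)}b^\gamma$. Integrate over $Q$, and recall that $\varepsilon$ and $\eta$ are arbitrarily small. ∎

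## D Lower Bounds

### D.1 Absorbing an Effect into the Baseline

Let $S=S(U)\in\{0,1\}$ be the parity of $\lfloor k_0U_1\rfloor$. Translating $u_1$ by $1/k_0$ shows that $|P(S=1\mid X=x)-1/2|\le C/k_0$. Fix $k_0$ so that this probability lies in $[1/3,2/3]$.

Let $A(x)$ be the matrix with entries $A_{ts}(x)=P(T=t,S=s\mid X=x,G)$. Then $\det A={\rm Cov}(T,S\mid X=x,G)$. A Matérn field has full support in the continuous functions on each compact set. So, with positive probability, $\sigma(f+G)$ approximates $S$ in $L^1(\rho(x,\cdot))$ uniformly on $\mathcal X$. The event
$$\mathcal E=\{\det A\ge1/9\text{ on }\mathcal X\}$$
therefore has probability $p_0>0$.

Let $v=(v^0,v^1)$ be a smooth function of $A$ that equals $A^{-1}(0,e)^\top$ whenever $\det A\ge1/9$. Lemma 4 applies to $v$.

Take binary outcomes with
$$m_t(x,u)=\tfrac12+M^{S(u)}(x)+t\,\tau(x).$$
On $\mathcal E$,
$$P(T=t,Y=1\mid X=x)=\sum_sA_{ts}(x)\big\{\tfrac12+M^s(x)+\tau(x)v^s(x)\big\}.\tag{12}$$
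Thus effect $\tau$ with baseline $M$ gives the same observations as zero effect with baseline $M+\tau v$.

Let $M=\varsigma M_\circ$, where $\varsigma>0$ and $M_\circ$ is a pair of independent Matérn fields on $\mathbb R^d$ of smoothness $\beta+\eta$, independent of $G$. Their paths lie in $C^\beta(\mathcal X)$. Their Cameron–Martin space is the Sobolev space $\mathbb H^{\beta_*}$, with $\beta_*=\beta+\eta+d/2$ [17]. On the event
$$\mathcal V=\{\max_s\|M^s\|_{C^\beta}\le1/8\},$$
the mechanism belongs to the required class whenever $\tau$ has small Hölder norm.

Put $\ell_j=2^{-j}$. Split (1) at all the points $\ell_j^2$, so that $G=L_j+H_j$ for every $j\ge0$. Set
$$v_j=\mathbb E[v\mid L_j],\qquad w_0=v_0,\qquad w_j=v_j-v_{j-1}.$$
Let a hat denote conditional expectation given any $\sigma$-field. Suppose $\tau$ is supported in $Q$ and $|\partial^i\tau|\le C\delta b^{-|i|}$ for $|i|\le r$, where $r>\beta_*$. Lemma 4(b) and Jensen's inequality give
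$$\mathbb E\|\tau\hat w_j\|_{\mathbb H^r}^2\le C\delta^2\min(b,\ell_j)^{-2r}.$$
Interpolate between $L^2$ and $\mathbb H^r$. For any $B_j\ge\mathbb E\|\hat w_j\|_{L^2(Q)}^2$,
$$\mathbb E\|\tau\hat w_j\|^2_{\mathbb H^{\beta_*}}\le C\delta^2B_j^{1-\beta_*/r}\min(b,\ell_j)^{-2\beta_*}.\tag{13}$$
By Lemma 4(a), we may always take $B_j=C\ell_j^{2\alpha}$.

### D.2 Proof of Theorem 1(iii)

Choose $\eta$ small and $r$ large so that $\alpha(1-\beta_*/r)>\beta_*$. Let $\tau$ be $\delta$ times a fixed nonnegative smooth bump in $Q$. Apply (13) with $b=1$ and $\hat w_j=w_j$. Summing the square roots gives $\mathbb E\|\tau v\|_{\mathbb H^{\beta_*}}^2\le C\delta^2$. By the Cameron–Martin theorem, the laws of $(G,M+\tau v)$ and $(G,M)$ have KL divergence at most $C\delta^2/\varsigma^2$.

Choose $\varsigma$ so that $P(\mathcal V^c)\le p_0/4$. Then choose $\delta$ small enough that the total variation distance is at most $p_0/4$. Restricted to $\mathcal E\cap\mathcal V$, the two laws share a common part of mass at least $p_0/4$. By (12), so do the induced laws of $P_{\rm obs}$.

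Now condition $M$ on $\mathcal V$ and give the effects $0$ and $\tau$ equal prior probability. Under this prior, $P_{\rm obs}$ does not determine the ATE. Every estimator has Bayes risk at least $(p_0/8)\int\tau$, for every $n$. ∎

### D.3 Lower Bound in Theorem 2

Use $N,b,h_1$ from (3). Put $\delta=n^{-\varepsilon}b^\gamma$ and $\varsigma=n^{-\eta}$, and take $r\ge\beta_*/\eta$. The Varshamov–Gilbert construction [18] gives $\exp(cb^{-d})$ sums $\tau$ of disjoint bumps in $Q$, of width $b$ and height $\delta$. They are $c\delta$-separated in $L^1$ and have $C^\gamma$ norm $O(n^{-\varepsilon})$. Also $P(\mathcal V)\to1$.

**A Gaussian experiment.** Let $V=(X_i,S_i,T_i)_{i\le n}$. With independent standard normals $\xi_i$, let
$$O_i=M^{S_i}(X_i)+\tau(X_i)v^{S_i}(X_i)+n^{-\eta}\xi_i.$$
Write $P_\tau$ for the law of $(V,O)$, with $G$ and $M$ integrated out.

From these observations, draw a Bernoulli variable $Y_i$ whose mean is $\frac12+O_i$ clipped to $[0,1]$. On $\mathcal V$ and for large $n$, clipping changes its mean given $(G,M,V)$ by at most $\exp(-cn^{2\eta})$. By (12), conditionally on any $(G,M)\in\mathcal E\cap\mathcal V$, the resulting sample is within $o(1)$ in total variation of a real one.

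We will show that
$${\rm KL}(P_\tau\|P_0)\lesssim\delta^2N=n^{-2\varepsilon}b^{-d}.\tag{14}$$
For $\eta$ small, Fano's inequality then implies that every estimator has error at least $c\delta/2$ with probability tending to one in the Gaussian experiment, when $\tau$ is drawn uniformly. Restricting to $\mathcal E\cap\mathcal V$ gives $R_n^{\rm CATE}\ge(c\delta/2)(p_0-o(1))$. Since $\varepsilon$ is arbitrary, this is the required bound.

**Reduction to posterior means.** Let hats denote conditional expectations given $(V,O)$ under $P_\tau$. Choose $J$ with $\ell_J\asymp n^{-1/(2\beta+d)}$. Given $V$, the Gaussian noise in $O$ is $n^{-\eta}$ times the sum of a sampled Matérn field and independent standard noise. Apply (T4) conditionally on $V$, charging $\tau\hat v_J$ to the field and the remainder to the independent noise:
$${\rm KL}(P_\tau\|P_0)\lesssim\sum_{j=0}^J\mathbb E\|\tau\hat w_j\|^2_{\mathbb H^{\beta_*}}+\delta^2\,\mathbb E\sum_{i=1}^n|(\hat v-\hat v_J)(X_i)|^2.\tag{15}$$
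A factor $J+1=O(\log n)$ has been absorbed.

**Coarse scales.** If $\ell_j\ge ch_1$, then (13) with $B_j=C\ell_j^{2\alpha}$ bounds the $j$th term by
$$\lesssim\delta^2\max\big(b^{-2\beta-d},\,h_1^{2\alpha-2\beta-d}\big)\le\delta^2N.$$
If $\beta\ge\alpha$, this covers every $j\le J$. The last term of (15) is then at most $C\delta^2n\ell_J^{2\alpha}\le C\delta^2N$, by Lemma 4(a). This proves (14) when $\beta\ge\alpha$.

**Information at fine scales.** Suppose $\beta<\alpha$. We first bound what the observations reveal about $H_j$. Let bars refer to conditioning on $L_j$.

The derivative of $A_{ts}(x)$ with respect to the field has density $\pm\rho\,\sigma'(f+G)\mathbf 1\{S=s\}$. Its squared $L^2(du)$ norm is at most $CA_{ts}(x)$, because $\sigma'\le\min(\sigma,1-\sigma)$. By (T1) and (5),
$${\rm Var}(A_{ts}(x)\mid L_j)\le C\ell_j^{2\alpha}\bar A_{ts}(x).$$
Hence the conditional expectation of the chi-squared divergence of $A(x)$ from $\bar A(x)$ is at most $C\ell_j^{2\alpha}$.

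Compare the law of the observations given $(L_j,H_j,X_{1:n})$ with the law in which $A$ and $v$ are replaced by $\bar A$ and $v_j$. The latter does not depend on $H_j$. The noise covariance dominates $n^{-2\eta}I$. So the chain rule and Lemma 4(a) bound the mutual information, for every value of the conditioning variables:
$$I(H_j;V,O\mid L_j,X_{1:n})\le Cn^{1+2\eta}\ell_j^{2\alpha}.\tag{16}$$

**Posterior means at fine scales.** Apply (T3) to the posterior of $H_j$ given $(L_j,V,O)$, using the variance proxy $C\ell_j^{2\alpha+d}$ from Lemma 4(a). Average using (16), and remove the conditioning on $L_j$ by Jensen's inequality:
$$\mathbb E\|\hat v-\hat v_j\|^2_{L^2(Q)}\lesssim n\ell_j^{4\alpha+d}.$$
We may therefore take $B_j=Cn^{1+2\eta}\ell_j^{4\alpha+d}$ in (13). For $\ell_j\le h_1\le b$, the $j$th term of (15) is
$$\lesssim\delta^2n\ell_j^{4\alpha-2\beta}\le\delta^2nh_1^{4\alpha-2\beta}=\delta^2N.$$

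For the last term of (15), Lemma 4(a) shows that the vector $((v-v_J)(X_i))_{i\le n}$ is conditionally sub-Gaussian with proxy
$$C\max_i\sum_{i'}\tilde k(X_i-X_{i'}).$$
By (5) and Bernstein's inequality, this proxy has expectation at most $C\ell_J^{2\alpha}(n\ell_J^d+\log n)\lesssim\ell_J^{2\alpha-2\beta}$. Applying (T3) and (16) once more bounds the last term of (15) by $\lesssim\delta^2n\ell_J^{4\alpha-2\beta}\lesssim\delta^2N$. This proves (14). ∎
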